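# Intersections, decoding orders and the limits of unperturbed classical-quantum joint typicality

Claude

*Autonomous unpublished manuscript*

## Abstract

Classically, tests that separate one distribution from several others can be intersected without weakening any of their exponents. Sen's one-shot quantum joint typicality lemma recovers this property, but only after the state is perturbed and the negative hypotheses are recomputed from the perturbed state. We ask how much of the lemma survives when the state is left alone. We answer this in the worst case for states with $c$ arbitrarily correlated classical registers and one quantum register. Each negative hypothesis prepares the quantum register afresh from a subset of the classical ones.

The exponents that the individual tests guarantee for a single test turn out to be those given by the $c!$ orders of successive cancellation. This holds up to an additive constant depending only on $c$ and the error parameter. In the asymptotic iid setting, the worst-case region is obtained by time sharing among these orders. In particular, the largest fraction of all the conditional mutual informations that one test can always attain is exactly $1/\binom{c}{\lfloor c/2\rfloor}$. For classical states, and for Sen's perturbed states, this fraction is one.

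As an application, we construct a two-sender classical-quantum multiple access channel with independent inputs for which no single test attains both $I(X:YZ)$ and $I(Y:XZ)$. Here we prove a loss linear in the number of channel uses, without determining the best constant.

## 1. Introduction

A simultaneous decoder must reject several kinds of wrong codewords with one test. Sen [1] showed how to build such a test in the quantum setting, using techniques he called tilting, and smoothing and augmentation. His test is designed for a perturbed version of the given state. The most direct improvement of his lemma would be to remove the perturbation. For classical-quantum states we determine exactly how far this is possible in the worst case.

### 1.1 Intersections in the classical setting

Consider a state with classical registers $X_1,\dots,X_c$ and one further register $Z$,
$$
\rho=\sum_x p(x)\,|x\rangle\langle x|\otimes\rho_x^Z,\qquad x=(x_1,\dots,x_c).
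$$
For $U\subseteq[c]$ write $\bar U=[c]\setminus U$ and define
$$
\rho_{x_U}:=\sum_{x_{\bar U}}p(x_{\bar U}|x_U)\,\rho_x,\qquad
\sigma_U:=\sum_x p(x)\,|x\rangle\langle x|\otimes\rho_{x_U}. \tag{1}
$$
The negative hypothesis $\sigma_U$ describes a wrong codeword that shares only the coordinates in $U$ with the transmitted one. If the $X_i$ are independent, it is the product of marginals $\rho^{X_{\bar U}}\otimes\rho^{X_UZ}$.

The best exponent against $\sigma_U$ alone is the hypothesis testing relative entropy $D_H^\epsilon(\rho\|\sigma_U)$ in the one-shot setting. In the asymptotic iid setting it is
$$
I_\rho(U):=D(\rho\|\sigma_U)=I(X_{\bar U}:Z|X_U).
$$
When $Z$ is classical, the pointwise minimum of the optimal tests attains all these exponents together. The only cost is that the probabilities of rejecting $\rho$ add up.

### 1.2 Intersections in the quantum setting

For quantum $Z$, Sen [1, Corollary 4] appends ancillas to $\rho$ and then moves it by $O_c(\epsilon^{1/3})$ in trace distance to a state $\rho'$. He finds one test that accepts $\rho'$ with probability $1-O_c(\epsilon^{1/3})$ and accepts each $\sigma'_U$ with probability at most $2^{-D_H^\epsilon(\rho\|\sigma_U)}$. Here $\sigma'_U$ is formed from $\rho'$. The perturbation can be far larger than these acceptance probabilities, so the bounds do not transfer to $\sigma_U$.

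In Section 1.4 of [1], Sen lists four "desirable properties" of a single test for the unperturbed two-sender state. He explains why natural constructions fail, and then works around the difficulty. This leaves open whether such a test exists.

A small example, with continuous and correlated classical registers, shows what can go wrong. Let $X_1=a$ and $X_2=b$ be uniformly random unit vectors in $\mathbb C^d$ subject to $\langle a|b\rangle=1-2\epsilon$. Let $Z$ hold the unit vector $|\psi\rangle=(|a\rangle-|b\rangle)/(2\sqrt\epsilon)$. Given $a$ alone, the state of $Z$ is
$$
\rho_a=\epsilon|a\rangle\langle a|+(1-\epsilon)\frac{\mathbb 1-|a\rangle\langle a|}{d-1}.
$$
Project onto the component of $\psi$ orthogonal to $a$. This test accepts $\psi$ with probability $1-\epsilon$ and accepts $\rho_a$ with probability below $1/(d-1)$. There is a similar test for $b$. However,
$$
|\psi\rangle\langle\psi|\le\frac{|a\rangle\langle a|+|b\rangle\langle b|}{2\epsilon}\le\frac{\rho_a+\rho_b}{2\epsilon^2}.
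$$
So a test that accepts $\psi$ with probability $1/2$ accepts $\rho_a$ or $\rho_b$ with probability at least $\epsilon^2/2$, however large $d$ is. The geometry is the pathology of spans described in [1]. What matters is that the marginals of a state can themselves produce it.

### 1.3 Decoding orders and the main results

Call a function $h$ from subsets of $[c]$ to $[0,\infty)$ a *profile* if $h([c])=0$ and $h(U)\ge h(W)$ whenever $U\subseteq W$. For example, $I_\rho$ is a profile. An *order* $\pi$ is a maximal chain
$$
\emptyset=W_0\subset W_1\subset\dots\subset W_c=[c].
$$
It records the stages of a successive cancellation decoder. Define
$$
h_\pi(U):=h(W_j),\qquad\text{where $j$ is least with }U\subseteq W_j. \tag{2}
$$
Thus $h_\pi\le h$, with equality on the chain. Our one-shot results are as follows.

> *Fix $c\ge2$, $0<\epsilon<1$ and a profile $h$. Consider the states $\rho$ that satisfy $D_H^\epsilon(\rho\|\sigma_U)\ge h(U)$ for all $U$.*
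>
> 1. *For each such state and each order $\pi$, one test accepts $\rho$ with probability at least $1-20c\epsilon$ and has exponent at least $h_\pi(U)-2\log\frac1\epsilon-1$ against every $\sigma_U$.*
> 2. *There is such a state, with finite alphabets, with the following property. Every test accepting it with probability at least $1/2$ has exponents at most $h_\pi(U)+K+1$, for some order $\pi$ and all $U$. The constant $K$ depends only on $c$ and $\epsilon$.*

The same example works for every number $n$ of copies. No test beats the strategy of using one order on each copy by more than $K$ bits per copy. Hence the worst-case iid region is generated by the convex hull of the $h_\pi$. By the theorems of Dilworth and Sperner, the largest fraction of every $I_\rho(U)$ that can always be attained is $1/\binom{c}{\lfloor c/2\rfloor}$.

Sen motivates simultaneous decoding by observing that successive cancellation gives only finitely many points in the one-shot setting, and needs time sharing in the iid setting. Our results show that an unperturbed joint typicality lemma for general $p$ is subject to these same limitations.

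The extremal state is built from a superposition of vectors, each associated with an order $\pi$. The vector for $\pi$ is dominated by $2^{h_\pi(U)}\sigma_U$ for every $U$, up to a constant. The vectors almost cancel. What remains is well separated from each $\sigma_U$, with the full exponent $h(U)$. The cost of the cancellation does not depend on $h$.

In Section 6 we transfer the construction to products of marginals and to independent inputs. It follows that Sen's desirable properties cannot be met in general. For independent inputs we identify which families of negative hypotheses can be handled without loss, but not the exact size of the loss.

### 1.4 Related work

Qi, Wang and Wilde [2] connected simultaneous decoding with testing one state against several alternatives. Berta, Brandão and Hirche [3] showed that composite Stein exponents need regularisation in general. Mosonyi, Szilágyi and Weiner [4] showed that the exponent against two alternatives can be smaller than both relative entropies. Their alternatives are chosen freely. In joint typicality they are determined by the positive hypothesis, and Sen's proof depends on this relation.

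The closest negative result is due to Collins [5], who disproved the multiparty typicality and simultaneous smoothing conjectures. Those conjectures ask for a nearby state with flat marginals, which is a different requirement from a single test. Collins obtains a small explicit entropy gap for a particular four-qubit state. Like ours, his argument weighs the cost of a frame inequality on tensor powers against an entropy gain. Our construction and proof are different, and give matching bounds for every profile.

On the positive side, Ding, Gharibyan, Hayden and Walter [6] applied Sen's lemma to negative hypotheses of the form (1). Wilde [7] simplified the tilting argument for multiple access channels. Kubo and Nagaoka [8] study unperturbed tests with exponents $(R_1,R_2,R_1+R_2)$ for general channel sequences. Their question about that restricted case is not addressed here. Our results do not affect any of these coding theorems.

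Our inner bound is assembled from known ideas. These are successive decoding [9], spectral truncation of a sum of tests [10], and the conversion of a decoder into a test [11]. Describing random variables by cosets of subgroups goes back to Chan and Yeung [12]. The main new contribution is the matching example. We are not aware of an earlier counterexample to unperturbed joint typicality in which the negative hypotheses are formed from the state's own marginals.

### 1.5 Organisation of the paper

Section 2 collects definitions and known facts. Section 3 gives two geometric tools. Section 4 proves the inner bound. Section 5 proves the matching outer bound and its consequences, using a technical proposition proved in Appendix A. Section 6 treats products of marginals and the classical-quantum multiple access channel (cq-MAC). Section 7 lists open problems.

## 2. Preliminaries

From now on Hilbert spaces are finite dimensional, classical registers have finite alphabets, logarithms are to base two, and $c\ge2$. A *cq state* is a state of the form in Section 1.1. Conditional states on events of probability zero are chosen arbitrarily. The negative hypotheses (1) of $\rho^{\otimes n}$ are the states $\sigma_U^{\otimes n}$.

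A *test* is an operator $0\le\Pi\le\mathbb 1$. Dephasing the classical registers changes none of the acceptance probabilities we consider. We may therefore assume that $\Pi=\sum_x|x\rangle\langle x|\otimes\Pi_x$.

**Definition 1** ([11]). For $0<\epsilon<1$,
$$
D_H^\epsilon(\rho\|\sigma):=-\log\min\{\operatorname{Tr}[\Pi\sigma]:\ 0\le\Pi\le\mathbb 1,\ \operatorname{Tr}[\Pi\rho]\ge1-\epsilon\}.
$$

**Definition 2.** A real vector $r$ is *achievable* for $\rho$ against a finite family $\{\sigma_U\}$ if for every $\nu>0$ there are tests $\Pi_n$ with
$$
\operatorname{Tr}[\Pi_n\rho^{\otimes n}]\to1,\qquad
\operatorname{Tr}[\Pi_n\sigma_U^{\otimes n}]\le2^{-n(r(U)-\nu)}
$$
for all $U$ and all large $n$. Let $\mathcal R(\rho)$ be the set of vectors achievable against the family (1).

The set $\mathcal R(\rho)$ is closed, and remains so under decreasing any coordinate. It is also convex, since we may run different tests on disjoint blocks of copies and accept if all of them accept.

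**Definition 3.** For a profile $h$, let $\mathcal P(h)$ be the set of real vectors bounded above, coordinatewise, by a convex combination of the $h_\pi$. For a number $t$, the set $\mathcal P(h)+t$ is obtained by adding $t$ to every coordinate.

**Fact 1** (Noncommutative union bound [13]). For a state $\rho$ and projectors $P_1,\dots,P_m$,
$$
\operatorname{Tr}[P_m\cdots P_1\rho P_1\cdots P_m]\ge1-4\sum_i\operatorname{Tr}[(\mathbb 1-P_i)\rho].
$$

**Fact 2.** For $0<\epsilon<1$,
$$
\liminf_{n\to\infty}\tfrac1nD_H^\epsilon(\rho^{\otimes n}\|\sigma^{\otimes n})\ge D(\rho\|\sigma)\ge(1-\epsilon)D_H^\epsilon(\rho\|\sigma)-1.
$$
The first inequality is the direct part of the quantum Stein lemma [14]. The second follows from data processing under the optimal test.

**Fact 3** (Dilworth [15], Sperner [16]). A finite poset with no antichain of more than $N$ elements can be partitioned into at most $N$ chains. The largest antichain of subsets of $[c]$ has $\binom{c}{\lfloor c/2\rfloor}$ elements.

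## 3. Squashed bases and group orbits

Tilting increases the angles between subspaces. We need an operation with the opposite effect. It takes an orthonormal basis and shrinks one direction.

**Proposition 1.** *Let $W$ be a nonempty finite set and $0<\delta<1$. In $\mathbb C^W$ define*
$$
|\psi\rangle:=|W|^{-1/2}\sum_{i\in W}|i\rangle,\qquad
\Gamma:=\mathbb 1-(1-\delta)|\psi\rangle\langle\psi|,\qquad
|a_i\rangle:=\Gamma|i\rangle.
$$
*Then:*

1. *$\|a_i\|\le1$ for all $i$, and $\sum_i|a_i\rangle\langle a_i|\ge\delta^2\mathbb 1$.*
2. *For every proper subset $S\subsetneq W$, the projection of $\psi$ onto $\operatorname{span}\{a_i:i\in S\}$ has squared length at most $|W|\delta^2$.*
3. *The projectors onto the vectors $a_i$ generate the algebra of all operators on $\mathbb C^W$.*

**Proof.** We have $\delta\mathbb 1\le\Gamma\le\mathbb 1$ and $\sum_i|a_i\rangle\langle a_i|=\Gamma^2$. This gives Claim 1.

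For Claim 2, choose $j\in W\setminus S$. The vector
$$
\delta\sqrt{|W|}\,\Gamma^{-1}|j\rangle=|\psi\rangle+\delta\sqrt{|W|}\,(\mathbb 1-|\psi\rangle\langle\psi|)|j\rangle
$$
is orthogonal to $a_i$ for all $i\in S$. It lies within distance $\delta\sqrt{|W|}$ of $\psi$, which proves the claim.

For Claim 3, note that $\langle a_i|a_j\rangle=-(1-\delta^2)/|W|\ne0$ when $i\ne j$. So the algebra contains every $|a_i\rangle\langle a_j|$. These operators span all operators, because the $a_i$ form a basis. $\square$

The second tool is a standard fact about averaging over a group. We include its proof.

**Proposition 2.** *Let $H$ be a compact group of unitaries with Haar probability measure $dg$. Suppose $b$ lies in an $H$-invariant subspace of dimension at most $D$. Then*
$$
|b\rangle\langle b|\le D\int_H g|b\rangle\langle b|g^\dagger\,dg.
$$

**Proof.** Call the integral $B$. Its support is the span of the orbit of $b$. This span contains $b$ and has dimension at most $D$. The inverse $B^{-1}$ on the support commutes with $H$, so
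$$
\langle b|B^{-1}|b\rangle=\int_H\langle b|g^\dagger B^{-1}g|b\rangle\,dg=\operatorname{Tr}[B^{-1}B]\le D.
$$
By Cauchy–Schwarz, $|b\rangle\langle b|\le\langle b|B^{-1}|b\rangle\,B$. $\square$

## 4. One-shot inner bound from successive cancellation

**Theorem 1.** *Let $0<\epsilon<1$ and let $h$ be a profile. Let $\rho$ be a cq state with $D_H^\epsilon(\rho\|\sigma_U)\ge h(U)$ for all $U\subseteq[c]$. For every order $\pi$ there is a test $\Pi$ such that*
$$
\operatorname{Tr}[\Pi\rho]\ge1-20c\epsilon,\qquad
\operatorname{Tr}[\Pi\sigma_U]\le2\epsilon^{-2}\,2^{-h_\pi(U)}\quad\text{for all }U\subseteq[c].
$$

**Proof.** We build a random tree code, decode it one level at a time, and average the decoder.

*The code.* Let $\pi=(W_0,\dots,W_c)$. Let $M_j$ be the largest power of two not exceeding $\max\{1,\epsilon^22^{h(W_j)}\}$. Then $M_0\ge\dots\ge M_c=1$. Take a rooted tree of depth $c$ in which each node of depth $j<c$ has $M_j/M_{j+1}$ children. A node of depth $j$ then has $M_j$ leaves below it, where a leaf counts as lying below itself.

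A node $u$ of depth $j$ carries a label $x(u)$, which is a value of $X_{W_j}$. The root has the empty label. Each child extends its parent's label by an independent sample from the appropriate conditional distribution of $p$. Every leaf label therefore has distribution $p$.

*The decoder.* For $0\le j<c$ choose a test $T^j=\sum_x|x\rangle\langle x|\otimes T^j_x$ with
$$
\operatorname{Tr}[T^j\rho]\ge1-\epsilon,\qquad\operatorname{Tr}[T^j\sigma_{W_j}]\le2^{-h(W_j)}.
$$
For a node $u$ of depth $j+1$, put $S_u:=\sum_{\ell}T^j_{x(\ell)}$, where $\ell$ runs over the leaves below $u$. Let $P_u$ project onto the eigenspaces of $S_u$ with eigenvalue greater than $\epsilon$.

The decoder starts at the root. It measures the projectors of the children of the current node in a fixed order, and moves to the first child that accepts. It fails if no child accepts. Let $\Lambda_\ell$ be the POVM element for reaching the leaf $\ell$. Then $\sum_\ell\Lambda_\ell\le\mathbb 1$.

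*Decoding error.* Fix a leaf $\ell$, and let $u$ be the node of depth $j+1$ on the path to $\ell$. Write $T=T^j_{x(\ell)}$, $\varrho=\rho_{x(\ell)}$ and $\bar P=\mathbb 1-P_u$. Since $T^2\le T\le S_u$, we have $\|\bar PT\|_\infty^2\le\epsilon$. Therefore
$$
\operatorname{Tr}[\bar P\varrho]\le\big(\|\bar PT\sqrt\varrho\|_2+\|(\mathbb 1-T)\sqrt\varrho\|_2\big)^2\le2\epsilon+2\operatorname{Tr}[(\mathbb 1-T)\varrho].
$$
The expectation of the right side over the code is at most $4\epsilon$.

If $u$ has siblings, then $M_j>1$ and so $M_j\le\epsilon^22^{h(W_j)}$. Let $\ell'$ be a leaf below a sibling of $u$. The labels of $\ell$ and $\ell'$ are independent given their common restriction to $W_j$. Hence
$$
\mathbb E\operatorname{Tr}[T^j_{x(\ell')}\varrho]=\operatorname{Tr}[T^j\sigma_{W_j}].
$$
Using $P_{u'}\le S_{u'}/\epsilon$ and summing over the siblings $u'$ of $u$,
$$
\mathbb E\sum_{u'}\operatorname{Tr}[P_{u'}\varrho]\le\epsilon^{-1}M_j2^{-h(W_j)}\le\epsilon.
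$$
Apply Fact 1 to the sequence of projectors that leads to $\ell$. Each of the $c$ levels contributes at most $5\epsilon$ to the expected sum, so
$$
\mathbb E\operatorname{Tr}[\Lambda_\ell\rho_{x(\ell)}]\ge1-20c\epsilon.
$$

*The test.* Choose $\ell$ uniformly, independently of the code. Set $\Pi_x:=\mathbb E[\Lambda_\ell\mid x(\ell)=x]$ when $p(x)>0$, and $\Pi_x:=0$ otherwise. The last inequality says that $\operatorname{Tr}[\Pi\rho]\ge1-20c\epsilon$.

If $U\subseteq W_j$, all leaves below a node of depth $j$ have the same value of $x_U$. There are $M_0/M_j$ such nodes, so
$$
\operatorname{Tr}[\Pi\sigma_U]=\frac1{M_0}\,\mathbb E\sum_{u\text{ of depth }j}\operatorname{Tr}\Big[\Big(\sum_{\ell\text{ below }u}\Lambda_\ell\Big)\rho_{x(u)_U}\Big]\le\frac1{M_j}\le2\epsilon^{-2}2^{-h(W_j)}.
$$
Taking the least such $j$ completes the proof. $\square$

## 5. The matching outer bound

Throughout this section,
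$$
K=K(c,\epsilon):=2^c\Big(6c+\log\frac1\epsilon\Big).
$$

**Theorem 2.** *For every profile $h$ and every $0<\epsilon<1$ there is a cq state $\rho$ with the following properties.*

1. *For all $U\subseteq[c]$,*
$$
D_H^\epsilon(\rho\|\sigma_U)\ge h(U),\qquad(1-\epsilon)h(U)-1\le I_\rho(U)\le h(U)+K.
$$
2. *For every $n\ge1$ and every test $\Pi$ on $n$ copies, there are orders $\pi_1,\dots,\pi_n$ such that, for all $U\subseteq[c]$,*
$$
\operatorname{Tr}[\Pi\sigma_U^{\otimes n}]\ge2^{-nK-\sum_{k=1}^nh_{\pi_k}(U)}\,\operatorname{Tr}[\Pi\rho^{\otimes n}].
$$

The theorem follows from a statement about a single copy, which is our main technical proposition. It is proved in Appendix A.

**Proposition 3.** *For every profile $h$ and every $0<\epsilon<1$, there are a cq state $\rho$ and positive semidefinite operators $\tau_\pi$, one for each order, such that:*

1. *$D_H^\epsilon(\rho\|\sigma_U)\ge h(U)$ for all $U$.*
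2. *$\rho\le\frac1{c!}\sum_\pi\tau_\pi$, and $\tau_\pi\le2^{K+h_\pi(U)}\sigma_U$ for all $\pi$ and $U$.*

**Proof of Theorem 2.** Take the state of Proposition 3. The lower bound on $I_\rho(U)$ follows from Fact 2. Since $h_\pi\le h$, we have $\rho\le2^{K+h(U)}\sigma_U$. This gives the upper bound, by operator monotonicity of the logarithm.

Inequalities between positive semidefinite operators can be tensored. Hence
$$
\rho^{\otimes n}\le\frac1{(c!)^n}\sum_{\pi_1,\dots,\pi_n}\tau_{\pi_1}\otimes\dots\otimes\tau_{\pi_n},\qquad
\tau_{\pi_1}\otimes\dots\otimes\tau_{\pi_n}\le2^{nK+\sum_kh_{\pi_k}(U)}\sigma_U^{\otimes n}. \tag{3}
$$
By the first inequality, some sequence of orders satisfies $\operatorname{Tr}[\Pi(\tau_{\pi_1}\otimes\dots\otimes\tau_{\pi_n})]\ge\operatorname{Tr}[\Pi\rho^{\otimes n}]$. Apply the second inequality to this sequence, for every $U$. $\square$

**Remark.** Theorem 1 and the case $n=1$ of Theorem 2 are the two statements displayed in Section 1.3. Tensoring $\rho$ and all the $\sigma_U$ with a common ancilla state does not help, because the ancilla can be absorbed into the test. So augmentation alone cannot replace the perturbation of the state.

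We next determine the worst-case iid region. Write $K_L:=K(c,1/L)=2^c(6c+\log L)$.

**Theorem 3.**

1. *Every cq state satisfies $\mathcal P(I_\rho)\subseteq\mathcal R(\rho)$.*
2. *For every profile $h$ and every $L\ge2$, there is a cq state $\rho_L$ with*
$$
Lh-h(\emptyset)-1\le I_{\rho_L}\le Lh+K_L,
$$
$$
\mathcal P(Lh)-h(\emptyset)-1\subseteq\mathcal R(\rho_L)\subseteq\mathcal P(Lh)+K_L.
$$

*Consequently, as $L\to\infty$, $I_{\rho_L}/L\to h$ and $\mathcal R(\rho_L)/L\to\mathcal P(h)$ in Hausdorff distance.*

**Proof.** For part 1, fix $\nu>0$. The function $h^{(n)}:=n\max\{I_\rho-\nu/2,\,0\}$ is a profile. By Fact 2 we can choose $\epsilon_n\to0$, with $\epsilon_n\ge1/n$, such that
$$
D_H^{\epsilon_n}(\rho^{\otimes n}\|\sigma_U^{\otimes n})\ge h^{(n)}(U)
$$
for all $U$ and all large $n$. Theorem 1, applied to $\rho^{\otimes n}$, shows that each vector $(I_\rho)_\pi$ is achievable. Convexity of $\mathcal R(\rho)$ gives the claim.

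For part 2, apply Theorem 2 to the profile $Lh$ with $\epsilon=1/L$. This gives the bounds on $I_{\rho_L}$. Part 1 then gives the first inclusion.

Now suppose $r\notin\mathcal P(Lh)+K_L$. By compactness there is $\nu>0$ such that every convex combination $g$ of the vectors $Lh_\pi$ has a coordinate $U$ with $r(U)\ge g(U)+K_L+2\nu$. Let $\Pi_n$ be a test with $\operatorname{Tr}[\Pi_n\sigma_U^{\otimes n}]\le2^{-n(r(U)-\nu)}$ for all $U$. Take $g=\frac1n\sum_kLh_{\pi_k}$, with the orders supplied by Theorem 2. We obtain $\operatorname{Tr}[\Pi_n\rho_L^{\otimes n}]\le2^{-n\nu}$. So $r$ is not achievable. $\square$

For an antichain, the example reduces to a single operator inequality.

**Corollary 1.** *Let $\mathcal A$ be an antichain of $w\ge1$ proper subsets of $[c]$. For every $L\ge0$ and $0<\epsilon<1$, there is a cq state with $D_H^\epsilon(\rho\|\sigma_U)\ge L$ for all $U\in\mathcal A$ and*
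$$
\rho^{\otimes n}\le2^{nK+L\lfloor n/w\rfloor}\sum_{U\in\mathcal A}\sigma_U^{\otimes n}\qquad\text{for all }n\ge1. \tag{4}
$$

**Proof.** Let $h^{\mathcal A}(U)=1$ if $U$ is contained in a member of $\mathcal A$, and $h^{\mathcal A}(U)=0$ otherwise. Apply Proposition 3 to the profile $Lh^{\mathcal A}$.

For $U\in\mathcal A$, the value $h^{\mathcal A}_\pi(U)$ is $1$ if $U$ lies on the chain $\pi$, and $0$ otherwise. A chain contains at most one member of $\mathcal A$, so
$$
\sum_{U\in\mathcal A}h^{\mathcal A}_\pi(U)\le1. \tag{5}
$$
Given any $n$ orders, some $U\in\mathcal A$ therefore lies on at most $\lfloor n/w\rfloor$ of them. Hence every term of the average in (3) is bounded by the right side of (4). $\square$

In this example, any test on fewer than $w$ copies that accepts with probability at least $1/2$ has some exponent bounded independently of $L$.

**Corollary 2.** *Let $\theta(U)\ge0$ be given for every proper subset $U$ of $[c]$, and put $\theta([c])=0$. The vector $(\theta(U)I_\rho(U))_U$ belongs to $\mathcal R(\rho)$ for every cq state $\rho$ if and only if*
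$$
\sum_{U\in\mathcal A}\theta(U)\le1\qquad\text{for every antichain }\mathcal A.
$$
*In particular, the largest value of $\theta$ that can be used for all proper subsets at once is*
$$
\binom{c}{\lfloor c/2\rfloor}^{-1}.
$$

**Proof.** For necessity, let $\mathcal A$ be a nonempty antichain of proper subsets. Use the state $\rho_L$ of Theorem 3 for the profile $h^{\mathcal A}$. It has $I_{\rho_L}(U)\ge L-2$ on $\mathcal A$. By (5), every $r\in\mathcal R(\rho_L)$ satisfies $\sum_{U\in\mathcal A}r(U)\le L+|\mathcal A|K_L$. Hence
$$
(L-2)\sum_{U\in\mathcal A}\theta(U)\le L+|\mathcal A|K_L.
$$
Divide by $L$ and let $L\to\infty$.

For sufficiency, we may round down and assume $\theta(U)=m_U/N$ with integers $m_U$ and $N$, because $\mathcal R(\rho)$ is closed. Form a poset with $m_U$ mutually incomparable copies of each $U$, where copies of different sets are ordered by inclusion. Its antichains have at most $N$ elements. By Fact 3 it can be partitioned into $N$ chains, some possibly empty.

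Extend these chains to orders $\pi_1,\dots,\pi_N$. Each $U$ lies on at least $m_U$ of them, so
$$
\frac1N\sum_k(I_\rho)_{\pi_k}(U)\ge\theta(U)I_\rho(U).
$$
Theorem 3 gives achievability. The last assertion follows from Sperner's theorem. $\square$

## 6. Products of marginals and the classical-quantum MAC

When $p$ is not a product distribution, $\sigma_U$ differs from $\rho^{X_{\bar U}}\otimes\rho^{X_UZ}$. The difference lies only in the classical weights. We show that changing these weights merely shifts the outer bound. We also allow erasures, which will make the inputs independent.

Fix an antichain $\mathcal A$ of $w$ proper subsets and a number $L\ge2$. Let $\rho$ be the state of Corollary 1 with $\epsilon=1/L$. By Fact 2, $I_\rho(U)\ge L-2$ on $\mathcal A$. Put
$$
R:=L/w+K_L.
$$
Let $0<\gamma\le1$. Let $\hat p$ be a distribution on pairs $(x,f)$, where $f\in\{0,1\}$, such that $\hat p(x,1)=\gamma p(x)$. For each $U\in\mathcal A$ let $\hat q_U$ be a distribution on these pairs that is positive wherever $\hat p$ is. Write $\rho_{x_U,1}:=\rho_{x_U}$, and let every $\rho_{x_U,0}$ be the same fixed state $|0\rangle\langle0|$. Define
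$$
\hat\rho:=\sum_{x,f}\hat p(x,f)\,|x,f\rangle\langle x,f|\otimes\rho_{x,f},\qquad
\hat\sigma_U:=\sum_{x,f}\hat q_U(x,f)\,|x,f\rangle\langle x,f|\otimes\rho_{x_U,f}.
$$
Put $C_U:=D(\hat p\|\hat q_U)$. The block structure gives
$$
D(\hat\rho\|\hat\sigma_U)=C_U+\gamma I_\rho(U)\ge C_U+\gamma(L-2). \tag{6}
$$

**Lemma 1.** *Let $\nu>0$. Suppose tests $\Pi_n$ satisfy $\operatorname{Tr}[\Pi_n\hat\sigma_U^{\otimes n}]\le2^{-n(C_U+\gamma R+\nu)}$ for all $U\in\mathcal A$ and all large $n$. Then $\operatorname{Tr}[\Pi_n\hat\rho^{\otimes n}]$ tends to zero exponentially in $n$.*

**Proof.** Consider a sequence $y=((x^{(k)},f_k))_{k\le n}$ with $\hat p^{\,n}(y)>0$. Let $m$ be the number of indices with $f_k=1$. Call $y$ *typical* if
$$
mR\le n(\gamma R+\nu/3),\qquad
\hat p^{\,n}(y)\le2^{n(C_U+\nu/3)}\hat q_U^{\,n}(y)\quad\text{for all }U\in\mathcal A.
$$
By Hoeffding's inequality, the sequences that are not typical have exponentially small total probability under $\hat p^{\,n}$.

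Inequality (4) holds in each classical block separately. Apply it to the $m$ positions with $f_k=1$, and tensor with the fixed state on the other positions. For typical $y$ this gives
$$
\hat p^{\,n}(y)\bigotimes_k\rho_{x^{(k)},f_k}\le\sum_{U\in\mathcal A}2^{n(C_U+\gamma R+2\nu/3)}\,\hat q_U^{\,n}(y)\bigotimes_k\rho_{x^{(k)}_U,f_k}.
$$
So the typical sequences contribute at most $w2^{-n\nu/3}$ to $\operatorname{Tr}[\Pi_n\hat\rho^{\otimes n}]$. $\square$

Regard a cq state as a state of $c+1$ parties. Its bipartitions correspond to the proper subsets $U$ of $[c]$, and
$$
I(X_{\bar U}:X_UZ)=I(X_{\bar U}:X_U)+I_\rho(U).
$$
The first term is classical, and one test can always attain it for all $U$. The next result says how much of the second term can be added.

**Corollary 3.** *Let $\theta\ge0$. The exponents*
$$
I(X_{\bar U}:X_U)+\theta\,I(X_{\bar U}:Z|X_U),\qquad U\subsetneq[c],
$$
*are achievable against the products $\rho^{X_{\bar U}}\otimes\rho^{X_UZ}$ for every cq state if and only if $\theta\le1/\binom{c}{\lfloor c/2\rfloor}$.*

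**Proof.** Put $q_U(x):=p(x_U)p(x_{\bar U})$, so that $D(p\|q_U)=I(X_{\bar U}:X_U)$.

For sufficiency, take the tests from Corollary 2. Make them reject, in addition, every sequence $x^n$ except those with $p^n(x^n)>0$ and
$$
q_U^n(x^n)\le2^{-n(D(p\|q_U)-\nu)}p^n(x^n)\quad\text{for all }U\subsetneq[c].
$$
By the law of large numbers, the probability of accepting $\rho^{\otimes n}$ still tends to one. The exponent against the product indexed by $U$ is at least $D(p\|q_U)-\nu$ plus the exponent against $\sigma_U$.

For necessity, let $\mathcal A$ consist of all sets of size $\lfloor c/2\rfloor$. Apply Lemma 1 with $\gamma=1$ and $\hat q_U(x,1)=q_U(x)$. If $\theta>1/w$, then $\theta(L-2)>R$ for large $L$. So the stated exponents are not achievable. $\square$

We now turn to independent inputs.

**Theorem 4.** *Let $\mathcal F$ be a family of proper subsets of $[c]$. The following are equivalent.*

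1. *For every $c$-sender cq-MAC and every product input distribution, the exponents $I(X_{\bar U}:X_UZ)$, $U\in\mathcal F$, are achievable against the products $\rho^{X_{\bar U}}\otimes\rho^{X_UZ}$, $U\in\mathcal F$.*
2. *The family $\mathcal F$ is a chain.*

*If $\mathcal F$ is not a chain, there are a channel, a product input distribution and a number $\Delta>0$ with the following property. Tests on $n$ copies that accept each of these products with probability at most $2^{-n(I(X_{\bar U}:X_UZ)-\Delta)}$ accept the true state with probability exponentially small in $n$.*

**Proof.** For independent inputs, the products are the states $\sigma_U$ and the exponents are $I_\rho(U)$. If $\mathcal F$ is a chain, extend it to an order and apply Theorem 3.

Otherwise, let $\mathcal A$ consist of two incomparable members of $\mathcal F$. Choose $L$ so large that $R=L/2+K_L<L-2$, and take $\rho$ as at the start of this section. Put
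$$
q(x):=\prod_ip(x_i),\qquad\gamma:=\min_{x:\,p(x)>0}\frac{q(x)}{p(x)}\in(0,1].
$$
Use $q$ as the input distribution, discarding letters of probability zero. The channel output consists of a flag $F$ and the register $Z$. On input $x$, the channel outputs $F=1$ and $\rho_x$ with probability $\gamma p(x)/q(x)$. Otherwise it outputs $F=0$ and $|0\rangle\langle0|$.

The joint state of inputs and output is $\hat\rho$, with $\hat p(x,1)=\gamma p(x)$ and $\hat p(x,0)=q(x)-\gamma p(x)$. Its product of marginals $\hat\rho^{X_{\bar U}}\otimes\hat\rho^{X_UFZ}$ is $\hat\sigma_U$, with
$$
\hat q_U(x,f)=q(x_{\bar U})\,\hat p(x_U,f).
$$
This distribution is positive wherever $\hat p$ is. Set $\Delta:=\gamma(L-2-R)/2$. By (6), for $U\in\mathcal A$,
$$
I(X_{\bar U}:X_UFZ)-\Delta\ge C_U+\gamma R+\Delta.
$$
Lemma 1 with $\nu=\Delta$ completes the proof. $\square$

**Remarks.**

1. Take $c=2$ and $\mathcal F=\{\{1\},\{2\}\}$, and regard $n$ uses of this channel as one channel. Fix any $0<\epsilon<1$. By Fact 2, for large $n$ each of the two hypothesis testing mutual informations is at least $n$ times the ordinary one, minus $n\Delta/2$. So Properties 2 and 3 in Section 1.4 of [1] force the acceptance probability in Property 1 to tend to zero. This remains true if their exponents are lowered by $n\Delta/2$, which is a fixed multiple of the logarithm of the dimension. No dimension-independent correction can repair them.

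2. The same obstruction applies to any two distinct bipartitions of $k\ge3$ parties. At least three of the four intersections of their sides are nonempty. We can therefore give the two inputs and the output to three parties so that the bipartitions become $X:YZ$ and $Y:XZ$. The other parties hold fixed pure states. Thus the $k$-partite lemma at the end of Section 1.4 of [1] fails without perturbation even when it is required for only two bipartitions.

## 7. Conclusion and open problems

For states with $c$ correlated classical registers and one quantum register, we have determined what the individual hypothesis tests guarantee about a single unperturbed test. The worst-case answer is successive cancellation in the one-shot setting, and time sharing among its orders in the iid setting. Sen's perturbation improves on this by an unbounded factor in the first setting, and by a factor of up to $\binom{c}{\lfloor c/2\rfloor}$ in the second.

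Our extremal states have large, strongly correlated classical registers. Making the inputs independent dilutes the loss. We have no useful lower bound on the ratio of $\Delta$ in Theorem 4 to the mutual informations. The worst-case region for independent inputs remains open. So does the best fraction of the *whole* mutual information that one test can attain across all bipartitions of a general quantum state.

Finally, the constant $K$ grows exponentially with $c$. It would be interesting to know whether polynomial growth suffices.

## Appendix A. Proof of Proposition 3

We first fix a state $\omega$ on $Z$ and, for each classical register, a family of projectors on $Z$. We then rotate everything by a random unitary. Each classical register records an approximate description of its rotated projectors. The two claims are proved in A.3 and A.4.

Put
$$
\eta:=\epsilon/4,\qquad\delta^2:=\frac{\eta}{c2^c},\qquad\mu:=\delta^{2(2^c-1)}.
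$$
Define $d_{[c]}:=1$, and $d_W:=\lceil2^{h(W)+1}\rceil$ for $W\subsetneq[c]$. Then $d_W\le3\cdot2^{h(W)}$ for all $W$. Also $d_W\ge d_U$ whenever $W\subseteq U$.

### A.1 Constructing $\omega$ and the projectors

For every nonempty $W\subseteq[c]$, let $\psi_W$ and $a_{W,i}$, $i\in W$, be the vectors of Proposition 1 in $V_W:=\mathbb C^W$. With tensor products over all nonempty $W$, define
$$
V:=\bigotimes_WV_W,\qquad\psi:=\bigotimes_W\psi_W,\qquad v:=\dim V\le c^{2^c}.
$$
Let $P_{W,i}$ be the projector onto $a_{W,i}$ in the factor $V_W$, tensored with the identity on the other factors of $V$.

The quantum register is $Z:=V\otimes\mathbb C^{d_\emptyset}$, of dimension $|Z|=vd_\emptyset$. Let $J_W$ project onto the first $d_W$ basis vectors of $\mathbb C^{d_\emptyset}$. In particular $J_{[c]}=|1\rangle\langle1|$. Define
$$
E_{W,i}:=P_{W,i}\otimes J_W\qquad(i\in W),
$$
$$
\omega:=(1-2\eta)\,|\psi\rangle\langle\psi|\otimes|1\rangle\langle1|+\eta\,\frac{\mathbb 1_V}{v}\otimes|1\rangle\langle1|+\eta\,\frac{\mathbb 1_Z}{|Z|}.
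$$

For $U\subseteq[c]$, let $H_U$ be the compact group of unitaries on $Z$ that commute with every $E_{W,i}$ for which $i\in U\cap W$. Put
$$
\mathcal E_U(A):=\int_{H_U}gAg^\dagger\,dg,\qquad\omega_U:=\mathcal E_U(\omega).
$$
The map $\mathcal E_U$ is positive, unital and self-adjoint for the trace inner product. In particular,
$$
\omega_U\ge\eta\,\mathbb 1_Z/|Z|. \tag{7}
$$

We claim that $\omega_{[c]}=\omega$. Let $g\in H_{[c]}$. The ranges of the projectors $E_{[c],i}$ together span $V\otimes|1\rangle$, so $g$ preserves this subspace. Its restriction to the subspace commutes with every $P_{W,i}$. By Claim 3 of Proposition 1, the restriction is a scalar. Hence $g\omega g^\dagger=\omega$.

### A.2 Constructing $\rho$

Let $G$ be a Haar random unitary on $Z$. Define
$$
\xi_i(G):=(GE_{W,i}G^\dagger)_{W\ni i},\qquad\xi_U:=(\xi_i)_{i\in U}.
$$
Then $\xi_U(G)=\xi_U(G')$ exactly when $G^\dagger G'\in H_U$. In that case $G\omega_UG^\dagger=G'\omega_UG'^\dagger$.

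For $g\in H_U$, the unitary $Gg$ has the same distribution as $G$ and the same value of $\xi_U$. Averaging over $g$ gives
$$
\mathbb E[G\omega G^\dagger\mid\xi_U]=G\omega_UG^\dagger. \tag{8}
$$

We now pass to finite alphabets. If $\xi_U(G)$ and $\xi_U(G')$ are close enough, uniformly in $G$ and $G'$, then
$$
\|G\omega_UG^\dagger-G'\omega_UG'^\dagger\|_\infty\le\eta^2/|Z|.
$$
Otherwise, compactness of the unitary group would give a limiting pair with equal values of $\xi_U$ and different conjugates of $\omega_U$.

Partition the compact range of each $\xi_i$ into finitely many Borel cells of sufficiently small diameter. Let $X_i(G)$ be the cell containing $\xi_i(G)$. By (7) and the last display, for every $U$,
$$
X_U(G)=X_U(G')\quad\Longrightarrow\quad G'\omega_UG'^\dagger\le(1+\eta)\,G\omega_UG^\dagger. \tag{9}
$$

Let $p$ be the distribution of $X=(X_1,\dots,X_c)$. Define the cq state $\rho$ by
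$$
\rho_x:=\mathbb E[G\omega G^\dagger\mid X=x].
$$
Since $X_U$ is a function of $\xi_U$, equation (8) gives $\rho_{x_U}=\mathbb E[G\omega_UG^\dagger\mid X_U=x_U]$.

For each $x$ with $p(x)>0$, fix a unitary $G_x$ with $X(G_x)=x$. Using (9) in both directions, we obtain
$$
(1+\eta)^{-1}G_x\omega_UG_x^\dagger\le\rho_{x_U}\le(1+\eta)\,G_x\omega_UG_x^\dagger\qquad\text{for all }U\subseteq[c]. \tag{10}
$$
For $U=[c]$, this compares $\rho_x$ with $G_x\omega G_x^\dagger$. It remains to study the fixed operators $\omega$ and $\omega_U$.

### A.3 Proving Claim 1

The claim is trivial for $U=[c]$, since $h([c])=0$. Fix $U\subsetneq[c]$.

Define a tensor product projector $Q$ on $V$ as follows. On a factor $V_W$ with $d_W<d_U$, it projects onto the orthogonal complement of $\operatorname{span}\{a_{W,i}:i\in U\cap W\}$. On all other factors it is the identity.

If $d_W<d_U$, then $W\not\subseteq U$, so $U\cap W$ is a proper subset of $W$. Claim 2 of Proposition 1 therefore gives
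$$
\|Q\psi\|^2\ge1-2^cc\,\delta^2=1-\eta.
$$
Put $\phi:=Q\psi/\|Q\psi\|$ and $T:=|\phi\rangle\langle\phi|\otimes|1\rangle\langle1|$. Then
$$
\operatorname{Tr}[T\omega]\ge(1-2\eta)(1-\eta). \tag{11}
$$

Let $u$ be any unitary on the range of $J_U$, extended by the identity to $\mathbb C^{d_\emptyset}$. Define the unitary
$$
g_u:=Q\otimes u+(\mathbb 1-Q)\otimes\mathbb 1.
$$
We check that $g_u\in H_U$. Let $i\in U\cap W$.

- If $d_W<d_U$, then $QP_{W,i}=P_{W,i}Q=0$. So $g_uE_{W,i}=E_{W,i}=E_{W,i}g_u$.
- If $d_W\ge d_U$, then $Q$ is the identity on the factor $V_W$, so it commutes with $P_{W,i}$. Also $u$ commutes with $J_W$, because $J_W\ge J_U$. So $g_u$ commutes with $E_{W,i}$.

The average of $g_uTg_u^\dagger$ over a Haar random $u$ is $|\phi\rangle\langle\phi|\otimes J_U/d_U$. Since each $g_u$ lies in $H_U$,
$$
\mathcal E_U(T)=\mathcal E_U\big(|\phi\rangle\langle\phi|\otimes J_U/d_U\big)\le\mathbb 1/d_U.
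$$
Consequently,
$$
\operatorname{Tr}[T\omega_U]=\operatorname{Tr}[\mathcal E_U(T)\,\omega]\le1/d_U. \tag{12}
$$

Now take $\Pi:=\sum_{x:\,p(x)>0}|x\rangle\langle x|\otimes G_xTG_x^\dagger$. By (10), (11) and (12),
$$
\operatorname{Tr}[\Pi\rho]\ge\frac{(1-2\eta)(1-\eta)}{1+\eta}\ge1-4\eta=1-\epsilon,\qquad
\operatorname{Tr}[\Pi\sigma_U]\le\frac{1+\eta}{d_U}\le2^{-h(U)}.
$$
This proves Claim 1.

### A.4 Proving Claim 2

A *selector* $s$ chooses an element $s_W\in W$ for every nonempty $W\subseteq[c]$. There are $v$ selectors. Define
$$
|b_s\rangle:=\Big(\bigotimes_W|a_{W,s_W}\rangle\Big)\otimes|1\rangle.
$$
By Claim 1 of Proposition 1,
$$
\sum_s|b_s\rangle\langle b_s|\ge\mu\,\mathbb 1_V\otimes|1\rangle\langle1|,\qquad
|b_s\rangle\langle b_s|\le\mathbb 1_V\otimes|1\rangle\langle1|\le\frac v\eta\,\omega. \tag{13}
$$

Each selector determines an order $\pi(s)$, obtained by repeatedly removing the selected element:
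$$
W_c:=[c],\qquad W_{j-1}:=W_j\setminus\{s_{W_j}\}.
$$
Fix $U\subseteq[c]$, and let $j$ be least with $U\subseteq W_j$. We claim that $b_s$ lies in an $H_U$-invariant subspace of dimension at most $vd_{W_j}$.

If $j=0$, take the whole of $Z$. If $j\ge1$, then $U$ is contained in $W_j$ but not in $W_{j-1}$. So the element $i:=s_{W_j}$ belongs to $U$. The range of $E_{W_j,i}$ is then $H_U$-invariant. It contains $b_s$ and has dimension at most $vd_{W_j}$, as claimed.

Proposition 2 and the second part of (13) now give
$$
|b_s\rangle\langle b_s|\le vd_{W_j}\,\mathcal E_U(|b_s\rangle\langle b_s|)\le\frac{v^2d_{W_j}}{\eta}\,\omega_U\le\frac{3v^2}{\eta}\,2^{h_{\pi(s)}(U)}\omega_U. \tag{14}
$$

For each order $\pi$ define
$$
t_\pi:=\frac1\mu\sum_{s:\,\pi(s)=\pi}|b_s\rangle\langle b_s|+\eta\,\frac{\mathbb 1_Z}{|Z|}.
$$
We have $\omega\le\mathbb 1_V\otimes|1\rangle\langle1|+\eta\mathbb 1_Z/|Z|$. So the first part of (13) gives $\omega\le\sum_\pi t_\pi$. By (7) and (14),
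$$
t_\pi\le\frac{4v^3}{\mu\eta}\,2^{h_\pi(U)}\omega_U\qquad\text{for all }U.
$$

Finally, put
$$
\tau_\pi:=c!\,(1+\eta)\sum_{x:\,p(x)>0}p(x)\,|x\rangle\langle x|\otimes G_xt_\pi G_x^\dagger.
$$
Using (10) and $(1+\eta)^2\le2$, we obtain
$$
\rho\le\frac1{c!}\sum_\pi\tau_\pi,\qquad\tau_\pi\le\frac{8\,c!\,v^3}{\mu\eta}\,2^{h_\pi(U)}\sigma_U.
$$

It remains to bound the constant. Since $v\le c^{2^c}$ and $(\mu\eta)^{-1}\le(4c2^c/\epsilon)^{2^c}$,
$$
\log\frac{8\,c!\,v^3}{\mu\eta}\le3+c\log c+2^c\Big(4\log c+c+2+\log\frac1\epsilon\Big)\le2^c\Big(6c+\log\frac1\epsilon\Big)=K.
$$
The last step uses $4\log c\le3c$, $2\le c$ and $3+c\log c\le c2^c$, which all hold for $c\ge2$. This proves Claim 2 and completes the proof of Proposition 3. $\square$
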